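# When does one prior serve all features? Maximum a posteriori testing under non-Hilbert source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum a posteriori (MAP) tests for the sign of a linear feature in a linear inverse problem with Gaussian white noise, when one prior has to serve all features. The prior may depend on the operator, the noise level and the source set, but not on the feature or the truth.

For Orlicz-type source sets in a sequence space, we prove that the MAP tests can all be minimax up to a constant, for every compact diagonal operator and every noise level, if and only if the source set is quadratically convex up to a constant. The priors are built from infinitely divisible laws and an atom at zero.

For Besov-type source conditions with integrability index $p$ and operators that shift the Besov scale, we determine the loss up to logarithmic factors. Gaussian priors lose a power of the noise level whenever $p\neq2$. For $p>2$, so does every test that thresholds the feature of a common reconstruction, whereas suitable MAP tests lose at most a logarithm, and only a constant on Hölder–Zygmund balls. For $p<2$, every prior loses a power, whose exponent we identify.

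## 1 Introduction

### 1.1 Set-up

Suppose that we observe
$$Y=Tu^\dagger+\sigma Z,\tag{1.1}$$
where $T$ is a bounded injective linear operator from a real Banach space $\mathcal V$ to a separable Hilbert space $\mathcal Y$, the noise level $\sigma>0$ is known, and $Z$ is Gaussian white noise on $\mathcal Y$. The truth $u^\dagger$ lies in the closed unit ball $B$ of $\mathcal V$, the *source set*. For a *feature* $\varphi$ in the dual space $\mathcal V'$, the task is to test
$$H:\langle\varphi,u^\dagger\rangle\le0\qquad\text{vs.}\qquad K:\langle\varphi,u^\dagger\rangle>0.\tag{1.2}$$
A spectral source condition makes $\mathcal V$ a Hilbert space. A bound on the supremum, a Hölder norm or the mass of $u^\dagger$ does not.

### 1.2 Inference for a single feature

For one fixed feature, the minimax theory is classical. Linear statistics are essentially optimal, and the difficulty is measured by the modulus of continuity
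$$\omega(\varphi):=\sup\{\langle\varphi,u\rangle:u\in B,\ \|Tu\|\le\sigma\}=\min_{\Phi\in\mathcal Y}\{\|T^*\Phi-\varphi\|_{\mathcal V'}+\sigma\|\Phi\|\},\tag{1.3}$$
see [1, 5]. The second expression follows from the Hahn–Banach theorem. Kretschmann, Wachsmuth and Werner [10] developed *regularized tests* for inverse problems, which are based on $\langle Y,\Phi\rangle$ with a probe element $\Phi$ adapted to the feature.

### 1.3 Bayesian treatment

Given a prior $\Pi$ for the unknown $U$, the MAP test of Kretschmann and Werner [11] rejects $H$ if
$$\Pi(\langle\varphi,U\rangle>0\mid Y)>\tfrac12.$$
They show that Gaussian priors lead to regularized tests and analyze their power under spectral source conditions. They calibrate the level by a prior mean that depends on $\varphi$, and their optimality result uses a covariance that depends on $\varphi$ and $u^\dagger$. Non-Gaussian priors are left to future research.

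A main attraction of Bayesian inference is that the posterior is computed once and then used for any question. We therefore ask whether a single prior can be optimal for all features.

For Hilbert source sets, one Tikhonov estimator or Gaussian prior suffices [9, 12]. Beyond this case, the known evidence is negative. Bickel and Ritov [3] showed that an estimator in general cannot be globally rate-optimal and also estimate all bounded linear functionals at the parametric rate. Ritov, Bickel, Gamst and Kleijn [15] applied this to posterior means on hyperrectangles. These arguments use that the estimate is linear in the feature. A MAP test depends on a posterior median, so they do not apply to it.

### 1.4 Contribution and structure of the paper

We call the worst ratio, over all features, between a test's detection threshold and $\omega(\varphi)$ the *price* of a family of tests.

In Section 2 we construct priors of bounded price for quadratically convex Orlicz-type sets, which include all weighted $\ell^p$-balls with $p\ge2$. In finite dimensions, or under a summability condition, all their MAP tests also keep the prescribed level without any calibration (Theorem 2.3).

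In Section 3 we derive a lower bound that holds for arbitrary priors. It shows that, for Orlicz-type sets and diagonal operators, quadratic convexity up to a constant is exactly the right condition (Theorem 3.2).

Section 4 gives the price under Besov-type source conditions (Theorem 4.2). For $p>2$, MAP tests beat all tests that threshold the feature of a common reconstruction by a power of $\sigma$. Section 5 contains an outlook.

## 2 Maximum a posteriori tests with a common prior

Fix $\alpha\in(0,1/10]$. Let $Q$ be the standard normal cdf, $z_\alpha:=Q^{-1}(1-\alpha)$, and $|\cdot|$ the Euclidean norm. We put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise.

**Definition 2.1.** The *detection threshold* of a test $\Psi$ for (1.2) is
$$r(\Psi,\varphi):=\sup\{|\langle\varphi,u\rangle|:u\in B,\ \mathbb P_u[\Psi\text{ decides wrongly}]>\alpha\}.$$
The *price* of a family $(\Psi_\varphi)$ is $\sup_{\varphi\ne0}r(\Psi_\varphi,\varphi)/\omega(\varphi)$. We write $\Lambda=\Lambda(T,\sigma)$ for the infimum, over all priors, of the price of their MAP tests.

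The benchmark $\omega(\varphi)$ is justified by
$$\omega(\varphi)\le\inf_\Psi r(\Psi,\varphi)\le z_\alpha\,\omega(\varphi).$$
Indeed, if $\|Tu\|\le\sigma$ and $\langle\varphi,u\rangle>0$, every test errs with probability at least $Q(-1)>\alpha$ at $u$ or at $-u$. The upper bound is achieved by the sign of $\langle Y,\Phi\rangle$, with $\Phi$ the minimizer in (1.3). We will often use
$$|\langle\varphi,u\rangle|\le\max\{\|u\|_{\mathcal V},\|Tu\|/\sigma\}\,\omega(\varphi),\qquad u\in\mathcal V.\tag{2.1}$$

As in [11], a prior may live on a space larger than $\mathcal V$. The choice of that space is immaterial for our bounds on $\Lambda$. The upper bounds use priors on finite-dimensional subspaces of $\mathcal V$. The lower bounds use only features $T^*\Phi$, for which $\langle T^*\Phi,U\rangle=\langle\Phi,TU\rangle$, and hold for every Borel law of $TU$ on $\mathcal Y$.

In all proofs we replace $T$ by $T/\sigma$, so that the noise level is $1$.

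### 2.1 Construction of the prior

A *Young function* is an even, convex, lower semicontinuous $M:\mathbb R\to[0,\infty]$ with $M(0)=0$ for which $\{M\le1\}$ is a compact interval of positive length. Its convex conjugate is denoted by $M^*$.

Representing an Orlicz norm by independent random variables is an idea of Bretagnolle and Dacunha-Castelle [4]. We need the additional inequality (2.3), which will control a bias.

**Lemma 2.2.** *Let $M$ be a Young function with $M(t)/t^2$ nondecreasing on $(0,\infty)$. There is a symmetric infinitely divisible random variable with variance at most $1$ and characteristic function $e^{-\psi}$, where $\psi$ is convex, positive off $0$, and satisfies $\psi(x)\le x^2/2$, $\psi(2x)\le4\psi(x)$,*
$$\psi(x)\le\sup_{\theta\in\mathbb R}\left\{2\theta x-\tfrac12\left(\theta^2+M(\theta)\right)\right\},\tag{2.2}$$
$$|\theta|\,|x-\psi'(x)|\le2M(\theta)+6\psi(x)\qquad\text{for all }\theta,x\in\mathbb R.\tag{2.3}$$

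*Proof.* Put $\rho(t):=M(t)/t^2$ and $X(\theta):=\int_0^\theta(1+\rho(t))\,dt$. Its inverse $\kappa(x):=\sup\{\theta\ge0:X(\theta)\le x\}$ is concave, nondecreasing and $1$-Lipschitz on $[0,\infty)$, and vanishes only at $0$. Hence $\kappa(x)=\mathbb E\min\{x,b\}$ for a random variable $b\in[0,\infty]$ with $\mathbb P[b>x]=\kappa'(x+)$. Define
$$\psi(x):=\mathbb E\left[b\sqrt{b^2+x^2}-b^2\right],$$
where the integrand is $x^2/2$ for $b=\infty$.

This function is convex and at most $x^2/2$. Moreover, $\psi(\sqrt{\cdot})$ is a Bernstein function vanishing at $0$. Thus $\psi(2x)\le4\psi(x)$, and $e^{-\psi}$ is the characteristic function of an infinitely divisible Gaussian scale mixture [16] with variance at most $1$. For $x>0$ we have $\psi'(x)=\mathbb E[xb/\sqrt{b^2+x^2}]$, so
$$\kappa(x)/\sqrt2\le\psi'(x)\le\kappa(x),\qquad0\le x-\psi'(x)\le x\,\mathbb E\min\{1,x/b\}.$$
Concavity of $\kappa$ then gives $x\kappa(x)\le3\psi(x)$.

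By Young's equality, $\psi(x)\le\int_0^x\kappa=\sup_{\theta\ge0}\{2\theta x-\int_0^{2\theta}X\}$. This yields (2.2), because
$$\int_0^{2\theta}X\ge\int_\theta^{2\theta}(2\theta-t)(1+\rho(t))\,dt\ge\tfrac12\left(\theta^2+M(\theta)\right).$$

For (2.3), let $\theta,x>0$. If $\theta\le\kappa(x)$, then $\theta x\le3\psi(x)$. Otherwise $x<X(\theta)\le\theta(1+\rho(\theta))$. If $\rho(\theta)\ge1$, this gives $\theta x\le2M(\theta)$.

If $\rho(\theta)<1$, then $x\le2\theta$, and $\kappa'\ge1/(1+\rho(\theta))$ on $[0,X(\theta))$. Hence $\mathbb P[b<\theta]\le\rho(\theta)$ and $\kappa(x)\ge x/2$. Consequently,
$$\theta(x-\psi'(x))\le\theta x\rho(\theta)+x^2\le2M(\theta)+6\psi(x).\qquad\square$$

We first consider the sequence model $Y_i=\theta_i+\sigma Z_i$, $i\in I$, with $I$ finite or countable and source set
$$\Theta=\Big\{\theta:\sum_{i\in I}M_i(\theta_i)\le1\Big\}.\tag{2.4}$$

**Theorem 2.3.** *Let the $M_i$ be as in Lemma 2.2. If $I$ is infinite, assume that $\Theta$ is bounded in $\ell^2$ and that, for some $\lambda_0>0$,*
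$$\sum_{i\in I}\int_0^{\lambda_0}\min\{1,M_i^*(\lambda)/\lambda^2\}\,d\lambda<\infty.\tag{2.5}$$
*Then, for each $\sigma>0$, there is a prior on $\ell^2(I)$ with the following property. For every sequence $x\ne0$ with $\sup_{\theta\in\Theta}\sum_i|x_i\theta_i|<\infty$, the MAP test for the feature $\langle x,\theta\rangle$ has level at most $\alpha$, and it has power at least $1-\alpha$ at every $\theta\in\Theta$ with*
$$\langle x,\theta\rangle\ge C_\alpha\,\omega(x),\qquad C_\alpha:=16(z_\alpha+14).$$

*Proof.* The assumptions are invariant under scaling, so let $\sigma=1$. Let $\xi_i$ be independent variables from Lemma 2.2, with exponents $\psi_i$. For finite $I_0\subset I$, Khintchine's inequality and the identity $|t|=\frac2\pi\int_0^\infty(1-\cos\lambda t)\lambda^{-2}d\lambda$ give
$$\mathbb E\Big(\sum_{i\in I_0}\xi_i^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_{i\in I_0}\xi_i\Big|\le\int_0^\infty\min\Big\{1,\sum_{i\in I}\psi_i(\lambda)\Big\}\frac{d\lambda}{\lambda^2}.$$
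The last integral is finite by (2.5), since $\psi_i(\lambda)\le\min\{\lambda^2,M_i^*(4\lambda)\}$. Hence $\mathbb E|\xi|<\infty$. With $c:=z_\alpha+14$ and a small $\eta>0$, we take the prior
$$\Pi:=\frac{c\eta\,\delta_0+\operatorname{Law}(\eta\xi)}{1+c\eta}.\tag{2.6}$$

*Step 1: the probe element.* Fix $x$, and put $\omega:=\omega(x)$ and $g(\lambda):=\sum_i\psi_i(\lambda x_i)$. If $\theta$ is finitely supported and $F:=\sum_i(\theta_i^2+M_i(\theta_i))$, then $\langle x,\theta\rangle\le\max\{1,F\}\,\omega$. Summing (2.2) therefore gives $g(1/(4\omega))\le1/2$.

It follows that $g$ is finite and convex, and increases from $0$ to $\infty$ on $[0,\infty)$. The series $S:=\sum_ix_i\xi_i$ converges almost surely, and it defines the feature under the prior. Its characteristic function $e^{-g}$ is integrable, so $S$ has no atoms. Define
$$\Phi:=\mathbb E[\xi\operatorname{sgn}S],\qquad m:=\frac2\pi\int_0^\infty e^{-g(\lambda)}d\lambda.$$
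As the $\xi_i$ are uncorrelated with variances at most $1$, we have $|\Phi|\le1$. Convexity gives $g(\lambda)\le2\omega\lambda$ for $\lambda\le1/(4\omega)$, whence
$$m\ge\frac{1-e^{-1/2}}{\pi\omega}\ge\frac1{8\omega}.\tag{2.7}$$

*Step 2: its bias.* We have $\mathbb E[\xi_i\sin\lambda S]=\psi_i'(\lambda x_i)e^{-g(\lambda)}$. Dirichlet's integral for the sign has bounded partial integrals, so dominated convergence gives
$$\Phi_i=\frac2\pi\int_0^\infty\psi_i'(\lambda x_i)\,e^{-g(\lambda)}\frac{d\lambda}\lambda.\tag{2.8}$$
Let $\theta\in\Theta$ and $a:=\min\{1,\sqrt{g(\lambda)}\}$. Since $\sum_iM_i(a\theta_i)\le a^2$, applying (2.3) to $a\theta_i$ yields
$$\sum_i|\theta_i|\,|\lambda x_i-\psi_i'(\lambda x_i)|\le\frac{2a^2+6g(\lambda)}a\le8\sqrt{g(\lambda)}+6g(\lambda).$$
By convexity, $1/\lambda\le g'(\lambda)/g(\lambda)$. Substituting $s=g(\lambda)$, we obtain
$$|\langle\Phi,\theta\rangle-m\langle x,\theta\rangle|\le\frac2\pi\int_0^\infty(8\sqrt s+6s)e^{-s}\frac{ds}s=\frac2\pi(8\sqrt\pi+6)<13.\tag{2.9}$$

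*Step 3: the MAP test.* Let $L(v,Y):=\exp(\langle Y,v\rangle-|v|^2/2)$. The atom of $\Pi$ belongs to $H$, so the MAP test rejects exactly if
$$\Sigma:=\eta^{-1}\,\mathbb E_\xi[\operatorname{sgn}(S)\,L(\eta\xi,Y)]>c.$$
Since $\mathbb E\operatorname{sgn}S=0$, we have almost surely
$$|\Sigma-\langle Y,\Phi\rangle|\le\varrho_\eta:=\eta^{-1}\,\mathbb E_\xi\big|L(\eta\xi,Y)-1-\eta\langle Y,\xi\rangle\big|.$$
The remainder $\varrho_\eta$ does not depend on $x$.

Under $\mathbb P_0$, the variable $L(v,Y)-1-\langle Y,v\rangle$ has second moment $e^{|v|^2}-1-|v|^2$ and first absolute moment at most $2+|v|$. Hence $\mathbb E_0\varrho_\eta\le3\,\mathbb E\min\{|\xi|,\eta|\xi|^2\}$, which tends to $0$ as $\eta\to0$. For every event $A$ we have $\mathbb P_\theta[A]^2\le e^{|\theta|^2}\mathbb P_0[A]$. We can therefore fix $\eta$ such that
$$\sup_{\theta\in\Theta}\mathbb P_\theta[\varrho_\eta>\tfrac12]\le\alpha-Q(-z_\alpha-\tfrac12).$$
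Each of the two events $\pm(\Sigma-\langle\Phi,\theta\rangle)>z_\alpha+1$ then has probability at most $\alpha$.

Under $H$, (2.9) gives $\langle\Phi,\theta\rangle<13=c-z_\alpha-1$. If $\langle x,\theta\rangle\ge C_\alpha\omega$, then (2.7) and (2.9) give $\langle\Phi,\theta\rangle>c+z_\alpha+1$. Both claims follow. $\square$

The theorem covers the balls $\{\|(\theta_i/w_i)\|_p\le1\}$ with $2\le p\le\infty$. For them, (2.5) holds if $\sum_iw_i^q\log(e+1/w_i)<\infty$, where $1/p+1/q=1$.

For a hyperrectangle, $b=w_i/\sigma$ is deterministic and $\xi_i$ is normal inverse Gaussian [2], a Cauchy-like law with tempered tails. By (2.8), the posterior then smoothly clips the large coefficients of each feature, at a height suited to that feature. With a Gaussian prior, in contrast, the probe element is linear in the feature.

### 2.2 Transfer to the inverse problem

**Corollary 2.4.** *Let $e_1,\dots,e_N\in\mathcal V$ be such that the $Te_i$ are orthonormal, and put $\theta(u):=(\langle Tu,Te_i\rangle)_{i\le N}$. Let $\Theta\subset\mathbb R^N$ be as in Theorem 2.3 and $R\ge1$. Suppose that*

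1. *$\theta(u)\in\Theta$ and $\|Tu-\sum_i\theta_i(u)Te_i\|\le\sigma$ for all $u\in B$,*
2. *$\|\sum_i\theta_ie_i\|_{\mathcal V}\le R$ for all $\theta\in\Theta$.*

*Then $\Lambda\le(C_\alpha+2)R$.*

*Proof.* Put the prior of Theorem 2.3 on the coefficients of $e_1,\dots,e_N$. The MAP test for $\varphi$ is then the one for $x:=(\langle\varphi,e_i\rangle)_{i\le N}$. By (2.1), the modulus of $x$ over $\Theta$ is at most $R\,\omega(\varphi)$, and $|\langle\varphi,u\rangle-\langle x,\theta(u)\rangle|\le2R\,\omega(\varphi)$ on $B$. The claim follows from Theorem 2.3. $\square$

## 3 Necessity of quadratic convexity

### 3.1 A lower bound for arbitrary priors

The posterior probabilities under (2.6) are close to $1/2$. A lower bound for all priors must therefore deal with arbitrarily small margins. We do so by comparing four decisions, for two features and two data sets.

Let $\sigma=1$, and identify an $n$-dimensional subspace of $\operatorname{ran}T$ isometrically with $\mathbb R^n$. Take three independent random vectors in it:

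- a symmetric vector $\theta$;
- a standard normal vector $Z_0$;
- a centered log-concave vector $G$ with positive definite covariance $\Gamma$ of trace $1$.

Put $\|v\|_\Gamma:=\langle\Gamma v,v\rangle^{1/2}$, $h(v):=\min\{1,\|v\|_\Gamma\}$ and $\chi(x):=x\tanh x$. Call a measure $\mu$ on $\mathbb R^n$ *admissible* if its Laplace transform is finite everywhere and $\mu(\mathbb R^n\setminus\{0\})>0$. For such $\mu$ define
$$N(y):=\int h(v)e^{\langle y,v\rangle}\mu(dv),\qquad W:=\frac1{N(Z_0+\theta)}\int_{v\ne0}\frac{\chi(\langle\theta,v\rangle)}{\|v\|_\Gamma}\,e^{\langle Z_0+\theta,v\rangle}\mu(dv).\tag{3.1}$$

**Theorem 3.1.** *Let $t>1$ and $\lambda>0$ with $\lambda\,\mathbb E|\theta|\le1$. Suppose that*

1. *with probability at least $0.9$, we have $T^{-1}\theta\in B$, $|\theta|\ge t$ and $\|T^*G\|_{\mathcal V'}\le\lambda|\theta|$;*
2. *$\mathbb P[\lambda W>10^{-6}]\le0.1$ for every admissible $\mu$.*

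*Then $\Lambda\ge(t-1)/2$.*

*Proof.* For $a,b\in\{\pm1\}$ put $\Phi_a:=G+a\lambda\theta$ and $y_b:=Z_0+b\theta$. We apply the MAP tests for the features $T^*\Phi_a$ to the data generated by the truths $bT^{-1}\theta$, using the same noise $Z$, whose component in $\mathbb R^n$ is $Z_0$. Let $\mathcal E$ be the event that exactly the two pairs with $ab=1$ lead to rejection.

On the event in condition 1, we have $\omega(T^*\Phi_a)\le2\lambda|\theta|$ and
$$ab\,\langle\Phi_a,b\theta\rangle\ge\lambda|\theta|^2-\lambda|\theta|\ge\tfrac{t-1}2\,\omega(T^*\Phi_a).$$
A prior with price below $(t-1)/2$ would thus give $\mathbb P[\mathcal E]\ge0.9(1-4\alpha)\ge0.54$. We show that $\mathbb P[\mathcal E]\le0.48$ for every prior.

Condition on the noise orthogonal to $\mathbb R^n$. By Bayes' formula, the posterior of the projection $v$ of $TU$ onto $\mathbb R^n$ is proportional to $e^{\langle y,v\rangle}\mu(dv)$. Here $y$ is the component of the data in $\mathbb R^n$, the measure $\mu$ does not depend on $y$, and $\int e^{|v|^2/2}d\mu<\infty$ almost surely. The test for $T^*\Phi$ rejects exactly if
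$$D(\Phi,y):=\int\operatorname{sgn}\langle\Phi,v\rangle\,e^{\langle y,v\rangle}\mu(dv)>0.$$
If $\mu$ is concentrated at $0$, it never rejects. So let $\mu$ be admissible, and put $\varepsilon:=1/100$.

A log-concave density on $\mathbb R$ with variance $1$ is bounded by $1$ [13, Lemma 5.5]. Hence the density of $\langle G,v\rangle$ is bounded by $1/\|v\|_\Gamma$.

*Step 1: the margins are not too small.* Fix $a,b$, and write $\Phi=\Phi_a$ and $y=y_b$. Then
$$\pm\big(D(\Phi,y\pm\varepsilon\Phi)-D(\Phi,y)\big)=\int\big|e^{\pm\varepsilon\langle\Phi,v\rangle}-1\big|\,e^{\langle y,v\rangle}\mu(dv).\tag{3.2}$$
Given $(\theta,Z_0)$, each $v\neq0$ satisfies $|\langle\Phi,v\rangle|\le\varepsilon\|v\|_\Gamma$ with probability at most $2\varepsilon$. By Markov's inequality, outside an event of probability $4\varepsilon$, such $v$ contribute at most half of $N(y)$. Since $|e^x-1|\ge\frac12\min\{1,|x|\}$, both increments in (3.2) are then at least $\varepsilon^2N(y)/4$.

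If in addition $|D(\Phi,y)|<\varepsilon^2N(y)/4$, then $D(\Phi,y-\varepsilon\Phi)<0<D(\Phi,y+\varepsilon\Phi)$. By the monotonicity in (3.2), the probability of this sign change given $(\theta,G)$ is at most the difference of the two rejection probabilities. That difference is bounded by the total variation distance between $\mathcal N(\varepsilon\Phi,\mathrm{Id})$ and $\mathcal N(-\varepsilon\Phi,\mathrm{Id})$, which is at most $\varepsilon|\Phi|$. As $\mathbb E|\Phi|\le2$, we conclude that
$$\mathbb P\big[|D(\Phi_a,y_b)|<\varepsilon^2N(y_b)/4\big]\le6\varepsilon.\tag{3.3}$$

*Step 2: their alternating sum is small.* Put $\Delta:=\sum_{a,b}ab\,D(\Phi_a,y_b)$, so that
$$\Delta=\int\big(\operatorname{sgn}\langle\Phi_1,v\rangle-\operatorname{sgn}\langle\Phi_{-1},v\rangle\big)\tanh\langle\theta,v\rangle\,\big(e^{\langle y_1,v\rangle}+e^{\langle y_{-1},v\rangle}\big)\mu(dv).$$
The integrand is nonnegative and vanishes unless $|\langle G,v\rangle|\le\lambda|\langle\theta,v\rangle|$. Consequently,
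$$\mathbb E[\Delta\mid\theta,Z_0]\le4\lambda\big(W_1N(y_1)+W_{-1}N(y_{-1})\big),$$
where $W_b$ is defined as $W$ with $b\theta$ in place of $\theta$, and has the same law as $W$. Markov's inequality gives
$$\mathbb P\Big[\Delta\ge\tfrac{\varepsilon^2}4\big(N(y_1)+N(y_{-1})\big)\Big]\le16\varepsilon+2\,\mathbb P[\lambda W>\varepsilon^3].$$
On $\mathcal E$ we have $\Delta=\sum_{a,b}|D(\Phi_a,y_b)|$. Applying (3.3) with $a=1$ and $b=\pm1$, we obtain $\mathbb P[\mathcal E]\le28\varepsilon+0.2=0.48$. $\square$

### 3.2 The characterization

Let $B=\{u\in\mathbb R^{\mathbb N}:\sum_iM_i(u_i)\le1\}$ with arbitrary Young functions $M_i$, and let $\mathcal V$ be the space with unit ball $B$. A *diagonal* operator has the form $Tu=(\tau_iu_i)\in\ell^2$ with $\tau_i>0$. This describes a source condition formulated in the singular basis.

Define
$$d(B):=\sup\big\|\big((\mathbb Eu_i^2)^{1/2}\big)_i\big\|_{\mathcal V},$$
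where $u$ ranges over random sequences taking finitely many values, each a finitely supported element of $B$. Thus $d(B)=1$ says that $B$ is quadratically convex in the sense of Donoho, Liu and MacGibbon [7], and $d(B)<\infty$ says that it is so up to a constant. A weighted $\ell^p$-ball has $d(B)=1$ for $p\ge2$ and $d(B)=\infty$ for $p<2$.

**Theorem 3.2.** *For such a set $B$, the following are equivalent.*

1. *$d(B)<\infty$.*
2. *$\Lambda(T,\sigma)$ is bounded uniformly over all compact diagonal $T$ and all $\sigma>0$.*
3. *$\limsup_{\sigma\to0}\Lambda(T,\sigma)<\infty$ for every compact diagonal $T$.*

*In this case, $\Lambda(T,\sigma)\le5(C_\alpha+2)\,d(B)$ for all such $T$ and $\sigma$.*

*Proof.* The implication 2 ⇒ 3 is trivial.

*1 ⇒ 2.* Write $\{M_i\le1\}=[-a_i,a_i]$. Let $\widetilde M_i(\sqrt{\cdot})$ be the largest convex minorant of $M_i(\sqrt{\cdot})$ on $[0,a_i^2]$, and extend $\widetilde M_i$ evenly, with value $\infty$ outside $[-a_i,a_i]$. These functions satisfy the assumptions of Lemma 2.2, and $\sum_i\widetilde M_i(u_i)\le1$ on $B$.

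Conversely, let $v$ be finitely supported with $\sum_i\widetilde M_i(v_i)\le1$. There are independent variables $u_i\in[0,a_i]$, each taking at most two values, with $\mathbb Eu_i^2=v_i^2$ and $\mathbb EM_i(u_i)=\widetilde M_i(v_i)$. The sequence $u':=u\,\mathbf 1\{\sum_kM_k(u_k)\le3\}$ lies in $3B$, and
$$\mathbb E(u_i')^2\ge v_i^2\,\mathbb P\Big[\sum_{k\ne i}M_k(u_k)\le2\Big]\ge v_i^2/2.$$
Hence $\|v\|_{\mathcal V}\le3\sqrt2\,d(B)$. By compactness of $T$, Corollary 2.4 applies for large $N$ with $\Theta=\{\theta:\sum_{i\le N}\widetilde M_i(\theta_i/\tau_i)\le1\}$ and $R=5d(B)$.

*3 ⇒ 1.* Suppose that $d(B)=\infty$. Choose a random $u$ as in the definition of $d(B)$, with $\bar u_i:=(\mathbb Eu_i^2)^{1/2}$, and a nonnegative sequence $f$ with $\|f\|_{\mathcal V'}\le1$, such that $d:=\sum_if_i\bar u_i$ is large.

Keeping the possible values of $u$ fixed, choose their probabilities to maximize $d$. Restrict all sequences to the finite set $I:=\{i:f_i\bar u_i>0\}$. The Lagrange condition for the values of positive probability gives
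$$\sum_{i\in I}f_iu_i^2/\bar u_i=d\qquad\text{almost surely}.$$
For $i\in I$ set
$$t^2:=\tfrac12\log d,\qquad\tau_i:=t\sqrt{f_i/(d\bar u_i)},\qquad\Gamma:=\operatorname{diag}(f_i\bar u_i/d),\qquad\lambda:=\sqrt3/d.$$
Let $\theta_i:=\pm\tau_iu_i$ with independent random signs. Then $T^{-1}\theta\in B$, $|\theta|=t$ and $\mathbb E\theta\theta^\top=t^2\Gamma$. Let the $G_i$ be independent and uniform on $[-\sqrt{3\Gamma_{ii}},\sqrt{3\Gamma_{ii}}]$. Since $|\tau_iG_i|\le\lambda tf_i$, condition 1 of Theorem 3.1 holds.

For condition 2, note that
$$\frac{\chi(\langle\theta,v\rangle)}{\|v\|_\Gamma\,h(v)}\le1+\frac{\langle\theta,v\rangle^2}{\|v\|_\Gamma^2}.$$
If $Z_0+\theta$ were replaced by $Z_0$ in (3.1), then $W$ would thus have mean at most $1+t^2$. The density of the law of $(\theta,Z_0+\theta)$ with respect to that of $(\theta,Z_0)$ has second moment $e^{t^2}=\sqrt d$. The Cauchy–Schwarz and Markov inequalities give
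$$\mathbb P[\lambda W>10^{-6}]^2\le10^6\sqrt d\,\lambda(1+t^2)\longrightarrow0\qquad(d\to\infty).$$
So $\Lambda(T,1)\ge(t-1)/2$ for large $d$, whatever the $\tau_i$ outside $I$ are.

Deleting finitely many coordinates leaves $d(B)$ infinite. We can therefore repeat the construction on disjoint sets $I_m$ with $d_m\to\infty$. Multiply the $\tau_i$ on $I_m$ by $\sigma_m$. Choose $\sigma_m\to0$ and the remaining $\tau_i$ so small that $\sum_i\tau_i^2a_i^2<\infty$. Then $T$ is compact and $\Lambda(T,\sigma_m)\to\infty$. $\square$

## 4 Performance under Besov-type source conditions

We now compare $\Lambda$ with two other quantities.

- $\Lambda_{\rm G}$ is the infimal price of MAP tests with Gaussian priors whose covariance is common to all features. The mean may depend on the feature, as in [11].
- $\Lambda_{\rm rec}$ is the infimal price of the tests $\mathbf 1\{\langle\varphi,\hat U\rangle>c(\varphi)\}$. Here $\hat U=\hat U(Y)$ is any, possibly randomized, reconstruction common to all features, and the critical values $c(\varphi)$ are arbitrary.

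A Gaussian MAP test has the form $\mathbf 1\{\langle Y,\Phi_{\rm MAP}(\varphi)\rangle>c(\varphi)\}$. The map $\Phi_{\rm MAP}$ is linear, and the statistic is the feature of the posterior mean under the centered prior [11, Section 2]. In particular, $\Lambda_{\rm rec}\le\Lambda_{\rm G}$.

**Assumption 4.1.** Let $1\le p\le\infty$, $\tau>(1/p-1/2)_+$ and $w_j:=2^{-j(\tau+1/2-1/p)}$. There are $c_0\ge1$ and an orthonormal basis $(f_{ji})_{j\ge0,\,1\le i\le2^j}$ of $\mathcal Y$ contained in $\operatorname{ran}T$ such that the blocks $\theta_j:=(\langle Tu,f_{ji}\rangle)_i$ satisfy
$$c_0^{-1}\sup_j\frac{\|\theta_j\|_p}{w_j}\le\|u\|_{\mathcal V}\le c_0\sum_j\frac{\|\theta_j\|_p}{w_j}\qquad\text{for all }u\in\mathcal V.$$

On the $D$-dimensional torus, suppose that $B^s_{p,1}\hookrightarrow\mathcal V\hookrightarrow B^s_{p,\infty}$ and that $T$ maps $B^s_{p,r}$ isomorphically onto $B^{s+a}_{p,r}$ for $r=1,\infty$. The wavelet characterization of Besov spaces [8] then gives these inequalities with $\tau=(s+a)/D$.

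**Theorem 4.2.** *Suppose that Assumption 4.1 holds, and put*
$$\ell:=\log\frac1\sigma,\qquad e_{\rm G}:=\frac{|1/2-1/p|}{2\tau+1/2-1/p}.$$
*As $\sigma\to0$, the following hold with constants independent of $\sigma$.*

1. *If $p\ge2$, then $\Lambda\lesssim\ell$. If moreover $\|u\|_{\mathcal V}\asymp\|(\|\theta_j\|_p/w_j)_j\|_p$, then $\Lambda\asymp1$.*
2. *If $p<2$, then*
$$\ell^{-2}\sigma^{-e_*}\lesssim\Lambda\lesssim\ell^{1/2}\sigma^{-e_*},\qquad e_*:=\frac{2-p}{2\tau(p+2)-(2-p)}<e_{\rm G}.$$
3. *If $p\ne2$, then $\Lambda_{\rm G}\asymp\sigma^{-e_{\rm G}}$.*
4. *If $p>2$, then $\ell^{-3}\sigma^{-e_{\rm G}}\lesssim\Lambda_{\rm rec}\lesssim\sigma^{-e_{\rm G}}$.*

The additional condition in part 1 holds for the Hölder–Zygmund spaces $B^s_{\infty,\infty}$ in the example above.

The periodic deconvolution problem of [11] has $a=4$ and $D=1$. Under a bound on $\|u^\dagger\|_\infty$, Gaussian priors pay $\sigma^{-1/17}$, while a prior of the form (2.6) pays at most a logarithm. Under a bound on $\|u^\dagger\|_{L^1}$, Gaussian priors pay $\sigma^{-1/15}$, and the best priors pay $\sigma^{-1/23}$ up to logarithms.

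For the proof, put $\delta:=|1/2-1/p|$, $1/q:=1-1/p$, and
$$t_j:=\sigma^{-1}2^{-j(\tau-(1/p-1/2)_+)},\qquad\beta_j:=2^{j\delta}/t_j.$$
The sequence $t_j$ decreases geometrically and $\beta_j$ increases geometrically. Direct computation shows that
$$t_j\asymp\beta_j\ \Rightarrow\ \beta_j\asymp\sigma^{-e_{\rm G}},\qquad\quad t_j^{p/2}\asymp\beta_j\ \Rightarrow\ \beta_j\asymp\sigma^{-e_*}\quad(p<2),$$
and $j\asymp\ell$ in both cases.

After rescaling to noise level $1$, the weights become $\bar w_j:=w_j/\sigma$. This equals $t_j$ for $p\le2$ and $1/\beta_j$ for $p\ge2$. We identify level $j$ with $\mathbb R^n$, $n=2^j$. For $y$ in this level,
$$\|T^{-1}y\|_{\mathcal V}\le c_0\|y\|_p/\bar w_j,\qquad\|T^*y\|_{\mathcal V'}\le c_0\bar w_j\|y\|_q.\tag{4.1}$$
Let $P_J$ project onto the levels $j\le J$. Summing over levels gives, for $u\in B$ and $\|y\|\le1$,
$$\|T^{-1}P_JTu\|_{\mathcal V}\lesssim J+1,\qquad\|Tu-P_JTu\|\lesssim t_J,\qquad\|T^{-1}P_Jy\|_{\mathcal V}\lesssim\beta_J.\tag{4.2}$$

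### 4.1 Arbitrary priors

*Proof of part 1.* Choose $J\asymp\ell$ with $\|Tu-P_JTu\|\le1$ on $B$. By Hölder's inequality, Corollary 2.4 applies with
$$\Theta=\big\{\theta:\|(\|\theta_j\|_p/\bar w_j)_{j\le J}\|_p\le c_0(J+1)^{1/p}\big\},\qquad R=c_0^2(J+1).$$
Under the additional condition, both the radius of $\Theta$ and $R$ can be taken constant. $\square$

The lower bound in part 2 needs a sharper estimate of $W$, which is proven in Appendix A.

**Lemma 4.3.** *Let $n\ge3$, $1\le k\le n$, $s^2=1/(4\log n)$ and $\Gamma=\mathrm{Id}/n$. Let the $\theta_i$ be independent with law $(1-\frac kn)\delta_0+\frac kn\mathcal N(0,s^2)$. Then $\mathbb EW\le10k$ for every admissible $\mu$.*

*Proof of part 2.* Choose $J$ with $t_J^{p/2}\asymp\beta_J$, and put $n=2^J$.

*Lower bound.* On level $J$, take $G\sim\mathcal N(0,\mathrm{Id}/n)$ and $\theta$ as in Lemma 4.3, with
$$k:=\frac{\beta_J^2}{(\log n)^3},\qquad\lambda:=\frac{8c_0\log n}{\beta_J\sqrt k},\qquad t:=\frac{s\sqrt k}2.$$
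Since $\beta_J^2\asymp n^{(2-p)/(2+p)}$, we have $k\to\infty$ and $k=o(n)$.

As $\mathbb E\|\theta\|_p^p\le k=o(t_J^p)$, (4.1) shows that $T^{-1}\theta\in B$ with probability tending to $1$. Likewise, $|\theta|\ge t$ and $\|G\|_\infty\le2\sqrt{(\log n)/n}$ with probability tending to $1$. In that case,
$$\|T^*G\|_{\mathcal V'}\le2c_0\sqrt{\log n}/\beta_J=\lambda t.$$
Finally, $\lambda k=8c_0/\sqrt{\log n}\to0$. This gives $\lambda\,\mathbb E|\theta|\le1$ and, by Lemma 4.3, condition 2 of Theorem 3.1. Hence $\Lambda\ge(t-1)/2\asymp\beta_J/\ell^2$.

*Upper bound.* Choose $J'\asymp\ell$ with $J'>J$ and $t_{J'}\le1$. For $x\in\operatorname{ran}P_{J'}$, put
$$F(x):=\tfrac12|x|^2+\ell\sum_{J<j\le J'}\|x_j\|_1.$$
The minimizer $\hat\theta$ of $F(x)-\langle Y,x\rangle$ keeps the data on the levels $j\le J$ and soft-thresholds them at $\ell$ on the others, as in [6]. Put $\hat u:=T^{-1}\hat\theta$.

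With probability tending to $1$, all noise coefficients up to level $J'$ are bounded by $\ell$. The thresholded coefficients then satisfy $|\hat\theta_{ji}|\le|\theta_{ji}|$ and $|\hat\theta_{ji}-\theta_{ji}|\le\min\{|\theta_{ji}|,2\ell\}$. For $v:=\hat u-u-T^{-1}P_JZ$ and $u\in B$, this gives
$$\|v\|_{\mathcal V}\lesssim\ell,\qquad\|Tv\|^2\lesssim1+\ell^{2-p}\sum_{j>J}t_j^p\lesssim\ell\,\beta_J^2.$$
By (2.1) and (4.2), the Gaussian variable $\langle\varphi,T^{-1}P_JZ\rangle$ has standard deviation $\lesssim\beta_J\,\omega(\varphi)$. So, for each $\varphi$ and $u\in B$, with probability at least $1-\alpha/2$,
$$|\langle\varphi,\hat u-u\rangle|\lesssim\ell^{1/2}\beta_J\,\omega(\varphi).\tag{4.3}$$

It remains to realize the sign of $\langle\varphi,\hat u\rangle$ by a MAP test. Let $TU=Ax$, where $A>0$ and $x$ has density proportional to $\exp(A^2|x|^2/2-AF(x))$ on the ball $\{|x|\le A_0\}$. On this ball, the posterior density of $x$ is proportional to $\exp(-A(F(x)-\langle Y,x\rangle))$.

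Fix $A_0$ such that $|P_{J'}Y|\le A_0-1$ with probability at least $1-\alpha/2$ for all $u\in B$. For such data, $|\hat\theta|\le A_0-1$. By strong convexity of $F$, the posterior concentrates at $\hat\theta$ as $A\to\infty$, uniformly over these data. For large $A$, more than half of its mass therefore satisfies
$$\max\{\|T^{-1}(x-\hat\theta)\|_{\mathcal V},|x-\hat\theta|\}\le1.$$
By (2.1), the MAP test then follows the sign of $\langle\varphi,\hat u\rangle$ whenever $|\langle\varphi,\hat u\rangle|>\omega(\varphi)$. Together with (4.3), this gives $\Lambda\lesssim\ell^{1/2}\beta_J$. $\square$

### 4.2 Gaussian priors and reconstructions

Let $J$ be the first level with $t_J<\beta_J$, and $n=2^J$. Then $t_J\asymp\beta_J\asymp\sigma^{-e_{\rm G}}$.

*Proof of part 3.* Under the prior $TU\sim\mathcal N(0,P_J)$, the MAP test is given by the sign of $\langle\varphi,T^{-1}P_JY\rangle$. By (2.1) and (4.2), the bias and standard deviation of this statistic are $\lesssim(J+1+t_J+\beta_J)\,\omega(\varphi)$. This proves the upper bound.

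For the lower bound, we work on level $J$. If $p<2$, let $a$ range over the basis vectors and $b$ over $\{\pm n^{-1/2}\}^n$. If $p>2$, exchange these two families. Put $t:=t_J/c_0$ and $\beta:=\beta_J/c_0$. By (4.1), the element $u:=T^{-1}(ta)$ lies in $B$, and the features $\varphi_\pm:=T^*(a\pm\beta b)$ satisfy $\omega(\varphi_\pm)\le2$ and $\langle\varphi_\pm,u\rangle\ge t-1$.

Suppose that the price is below $(t-1)/2$. Then the tests for $\varphi_\pm$ err with probability at most $\alpha$ at both $u$ and $-u$, which forces
$$\langle Tu,\Phi_{\rm MAP}(\varphi_\pm)\rangle\ge\|\Phi_{\rm MAP}(\varphi_\pm)\|>0.$$
Let $A$ be the compression of $\Phi_{\rm MAP}\circ T^*$ to level $J$. Adding the two inequalities gives $\langle a,Aa\rangle>0$ and
$$t\langle a,Aa\rangle\ge\beta|Ab|\ge\beta\langle b,Ab\rangle.$$
Averaging over $a$ and $b$ yields $\operatorname{tr}A>0$ and $t\operatorname{tr}A\ge\beta\operatorname{tr}A$, contradicting $t<\beta$. $\square$

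*Proof of part 4.* Only the lower bound remains. On level $J$, let $\theta\sim\mathcal N(0,s^2\mathrm{Id})$ with $s\sqrt n=t_J/(\log n)^3$. Independently, let $\zeta$ have independent standard Cauchy entries. Put
$$u:=T^{-1}\theta,\qquad\Phi:=\theta+s^2(\log n)\,\zeta.$$
With probability tending to $1$, we have $\|\theta\|_\infty\le2s\sqrt{\log n}$, $|\theta|\ge s\sqrt n/2$ and $\|\zeta\|_1\le n\log n$. The last bound holds since $\|\zeta\|_1/(n\log n)\to2/\pi$ in probability. For small $\sigma$, (4.1) then gives $u\in B$ and $\|T^*(\Phi-\theta)\|_{\mathcal V'}\le|\theta|$, so that
$$\langle T^*\Phi,u\rangle\ge\tfrac12(|\theta|-1)\,\omega(T^*\Phi).$$

Given $\theta$, draw independent data $Y_+\sim\mathbb P_u$ and $Y_-\sim\mathbb P_{-u}$. Let $v$ be the level-$J$ component of $T\hat U(Y_+)-T\hat U(Y_-)$. If the test for $T^*\Phi$ rejects on $Y_+$ and accepts on $Y_-$, then $\langle\Phi,v\rangle>0$. A price below $s\sqrt n/4-1/2$ would thus imply $\mathbb P[\langle\Phi,v\rangle>0]\ge0.8-o(1)$.

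Given both data sets and the randomization, $\theta$ is Gaussian with mean $m=s^2(1+2s^2)^{-1}(Y_+-Y_-)_J$. For $v\ne0$, the conditional law of $\langle\Phi-m,v\rangle$ is symmetric. Its density is at most $1/(\pi s^2\|v\|_1\log n)$, owing to the Cauchy summand. Since $|\langle m,v\rangle|\le\|m\|_\infty\|v\|_1$ and $\mathbb E\|m\|_\infty\le2s^2\sqrt{\log2n}$, we obtain
$$\mathbb P[\langle\Phi,v\rangle>0]\le\frac12+\frac{\mathbb E\|m\|_\infty}{\pi s^2\log n}=\frac12+o(1).$$
This contradiction shows that $\Lambda_{\rm rec}\gtrsim t_J/\ell^3$. $\square$

**Remark 4.4.** Part 4 covers posterior means and modes, and also a draw $\hat U$ from any posterior. Hence, for $p>2$ and any prior, the expected posterior probability of the wrong hypothesis exceeds $\alpha$ for some feature and truth with $|\langle\varphi,u^\dagger\rangle|\gtrsim\ell^{-3}\sigma^{-e_{\rm G}}\omega(\varphi)$. One posterior can thus decide every feature correctly at nearly the optimal threshold, although none can be confident of the correct answer for every feature at that threshold.

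## 5 Conclusion and outlook

For Orlicz-type source sets and diagonal operators, quadratic convexity decides whether one prior can give rate-optimal MAP tests for all features. On the Besov scale, the transition occurs at $p=2$. Non-Gaussian priors improve on Gaussian ones by a power of the noise level on both sides of it, but they remove the polynomial loss only for $p>2$.

The priors constructed here are designed for testing. They require knowledge of $B$ and $\sigma$, and we make no claim about their credible sets. The error bounds hold for each feature separately and are not family-wise bounds.

Two questions remain open. The first is which source sets without the additive structure (2.4) admit a bounded price. The second is whether the lower bound for $p<2$ persists when the posterior threshold $1/2$ may be replaced by a number depending on the feature.

## Appendix A: Proof of Lemma 4.3

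Put $y:=\theta+Z_0$ and $\nu:=k/n$. Let $S$ be the support of $\theta$, let $P_S$ be the corresponding coordinate projection, and write $\hat v:=v/|v|$. Note that $s\le1/2$.

*Step 1: the data reveal little about $S$.* Define
$$\Xi:=\max_i\exp\Big(\frac{s^2y_i^2}{2(1+s^2)}\Big).$$
Then $\mathbb E\,\Xi^{2\log n}\le n\,\mathbb E\exp\big(y_1^2/(4(1+s^2))\big)\le\sqrt2\,n$, and hence $\mathbb E\,\Xi^2\le4$.

Given $y$, the $\theta_i$ are independent. Given also $i\in S$, the variable $\theta_i$ is Gaussian with mean $s^2y_i/(1+s^2)$ and variance $s^2/(1+s^2)$. Bayes' formula and the bound $1+x\le2e^{x/2}$ give
$$\mathbb P[i\in S\mid y]\le\nu\Xi,\qquad|\mathbb E[\theta_i\mid y]|\le s^2\nu\Xi|y_i|,\qquad\mathbb E[\theta_i^2\mid y]\le2s^2\nu\Xi^2.$$
Let $\hat v$ be any random unit vector that is conditionally independent of $\theta$ given $y$. Splitting $\theta$ into its conditional mean and the remainder for the second bound, we obtain
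$$\mathbb E|P_S\hat v|^2\le2\nu,\qquad\mathbb E|\langle\theta,\hat v\rangle|\le3s^2\nu\sqrt n+3s\sqrt\nu.\tag{A.1}$$

*Step 2: decomposition by size.* Let $L:=\lceil\log_2n\rceil$. Partition $\mathbb R^n\setminus\{0\}$ into

- the exterior region $\{|v|>\sqrt n\}$;
- the shells $\{2^{-l}\sqrt n<|v|\le2^{1-l}\sqrt n\}$, $1\le l\le L$;
- the remaining punctured ball, on which $|v|\le n^{-1/2}$.

For a piece $A$ with $\mu(A)>0$, draw $v,v'$ independently, given $y$, from the probability measure proportional to $\mathbf 1_A\,h\,e^{\langle y,\cdot\rangle}d\mu$. Since $N(y)$ dominates the normalizing constant of this measure, $A$ contributes at most
$$\mathbb E\,\frac{\chi(\langle\theta,v\rangle)}{\|v\|_\Gamma\,h(v)}\tag{A.2}$$
to $\mathbb EW$. On the exterior region, (A.2) is at most $\sqrt n\,\mathbb E|\langle\theta,\hat v\rangle|\le3k$ by (A.1).

*Step 3: the bounded pieces.* Here (A.2) equals $n\,\mathbb E[\chi(\langle\theta,v\rangle)/|v|^2]$. Given $(S,Z_0)$, the vector $\theta$ has law $\mathcal N(0,s^2P_S)$. We integrate by parts, differentiating also the tilted measure, as is customary for Gibbs measures [14]. This is permitted because the vector field $\mathbb E[v|v|^{-2}\tanh\langle\theta,v\rangle\mid\theta,Z_0]$ is smooth in $\theta$, and it and its derivatives grow at most linearly. We obtain
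$$\mathbb E\frac{\chi(\langle\theta,v\rangle)}{|v|^2}=s^2\,\mathbb E\Big[|P_S\hat v|^2\tanh'\langle\theta,v\rangle+\frac{\langle P_Sv,v-v'\rangle}{|v|^2}\tanh\langle\theta,v\rangle\Big].$$
The right-hand side is at most
$$s^2\,\mathbb E\Big[2|P_S\hat v|^2+\frac{|v'|}{|v|}\,|\tanh\langle\theta,v\rangle|\,|P_S\hat v|\,|P_S\hat v'|\Big].$$
By (A.1), the first term in the bracket has mean at most $4\nu$.

On a shell, $|v'|/|v|\le2$, so the second term also has mean at most $4\nu$. On the punctured ball, it is at most $n^{-1/2}|\theta|\,|P_S\hat v|$, whose mean is at most $(s^2\nu)^{1/2}(2\nu)^{1/2}\le4\nu$.

Each of the $L+1$ bounded pieces therefore contributes at most $8s^2k$. Altogether,
$$\mathbb EW\le\Big(3+\frac{2(\log_2n+2)}{\log n}\Big)k\le10k.\qquad\square$$
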